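# Almost Maximizing the Margin Is Better than Maximizing It

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized margin maximizer (GMM) minimizes a fixed potential over the linear classifiers that separate the data with unit margin. Salehi, Abbasi and Hassibi found that a convex potential matched to the structure of the true parameter can outperform the max-margin classifier. We show that no structure is needed once convexity is dropped. Take Gaussian features, any non-constant monotone link, and any ratio of dimension to sample size above the separability threshold. A classifier drawn uniformly from those with at least $1-\varepsilon$ times the maximal margin has *smaller* asymptotic error than the max-margin classifier, by an amount of order $\varepsilon\log(1/\varepsilon)$. This follows from a law for smooth, strongly convex potentials: sampling at a low temperature $T$ acts like adding the population margin error to the potential, with weight $\frac12T\log(1/T)$. Each such potential is therefore beaten by a fixed, data-independent potential. In the Euclidean case, one potential wins for all true parameters at once. For the standard links we also prove that no convex potential can do this.

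## 1. Introduction

A separable training set is fitted perfectly by many linear classifiers, and a learning rule must choose among them. The classical choice is the classifier of largest margin (Vapnik, 1998). Salehi, Abbasi and Hassibi (2020) placed this rule in a larger family by replacing the Euclidean norm with a general convex potential. They computed the asymptotic error of the resulting GMM and observed gains over the max-margin classifier for sparse and for binary parameters.

Their results leave the margin principle intact in its natural setting. If the features are isotropic and nothing is known about the true parameter, the Euclidean norm seems to be the only sensible potential, and minimizing it exactly seems better than minimizing it approximately.

We prove that both impressions are false. Near the maximal margin, the error of a typical classifier is lower when its margin is smaller, and the gain is superlinear in the margin given up. The gain persists in the high-dimensional limit, and a single random draw achieves it.

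### 1.1 Prior work

The asymptotic error of the max-margin classifier was found by Montanari et al. (2019) and Deng et al. (2019). Zhou et al. (2022) give related non-asymptotic bounds in terms of the squared hinge loss.

In regression, Varma and Hassibi (2025) optimize over separable convex potentials and find the Euclidean norm optimal in the isotropic Gaussian model. Celentano and Montanari (2022) exhibit a gap between convex penalties and optimal estimation, which comes from priors that are not log-concave. Our gap occurs even for the Gaussian prior.

Random separating classifiers have long been studied by the replica method (Gardner, 1988; Seung et al., 1992). For noiseless labels, that method predicts that a random separator with no margin requirement is worse than the max-margin classifier (Opper et al., 1990). Chen and El Alaoui (2026) prove large deviation principles for the performance of uniformly drawn interpolators. We are not aware of an earlier result on the reversal near the maximal margin.

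Posterior averaging and tuned data-dependent losses are known to improve on the max-margin classifier (Opper and Haussler, 1991; Aubin et al., 2020). These methods lie outside the GMM family, in which the data enter only through the constraints.

### 1.2 Summary of contributions

Theorem 1 identifies the leading effect of a low temperature on a smooth GMM. Theorem 2 shows that this effect lowers the generalization error, after a ridge correction that is unnecessary in the Euclidean case. Theorem 3 obtains the same gain from a deterministic potential. Theorem 4 treats uniformly drawn classifiers of nearly maximal margin. Theorem 5 shows that, without structure, the max-margin classifier is optimal among convex GMMs.

The proofs combine the convex Gaussian min-max theorem (CGMT) with a leave-one-out argument. The latter follows the cavity method for the perceptron (Mézard, 1989; Shcherbina and Tirozzi, 2003; Talagrand, 2011). The new step is to reduce the low-temperature measure to a convex barrier problem with accuracy $O(T)$. This is accurate enough to expose a term of order $T\log(1/T)$ and to determine its sign.

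Section 2 describes the model, Section 3 states the general results, and Section 4 treats the unstructured case. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\phi,\Phi$ for the standard normal density and distribution function.

Limits are taken as $n,p\to\infty$ with $p/n\to\delta$, while the parameters $T$ and $\varepsilon$ stay fixed. "W.h.p." means with probability tending to one. The potential and the true parameter may vary with $n$.

The constants $c,C,c_0,T_0,\varepsilon_0>0$, and those in $O(\cdot)$, depend only on the link, on $\delta$, and on the constant $K$ of Definition 1. They do not depend on $T$ or $n$. The values of $c$ and $C$ may change from line to line. Terms written $o(1)$ tend to zero in probability for fixed $T$.

### 2.2 Mathematical setup

We observe $n$ independent samples with
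$$x_i\sim\mathcal N(0,I_p),\qquad y_i\in\{\pm1\},\qquad \mathbb P(y_i=1\mid x_i)=\rho(x_i^\top w^\star),\qquad \|w^\star\|=1 .$$
The link $\rho:\mathbb R\to[0,1]$ is non-decreasing and not constant, and it absorbs the signal strength. Noiseless labels are allowed.

Put $a_i=y_ix_i$, let $A$ be the matrix with rows $a_i^\top$, and let $a$ be an independent copy of $a_1$. Relative to the standard Gaussian law, $a$ has density $\tilde\rho(a^\top w^\star)$, where
$$\tilde\rho(s)=1+\rho(s)-\rho(-s).$$
Thus $S=a^\top w^\star$ is independent of the component of $a$ orthogonal to $w^\star$, which is standard Gaussian.

Write $w=\alpha w^\star+w_\perp$ with $w_\perp\perp w^\star$, and set
$$\sigma=\|w_\perp\|,\qquad \theta(w)=(\alpha,\sigma),\qquad R(w)=\frac{\alpha}{\|w\|},\qquad \gamma(w)=\frac1{\|w\|}.$$
The generalization error is
$$GE(w)=\mathbb P\big(\operatorname{sign}(x^\top w)\ne\operatorname{sign}(x^\top w^\star)\big)=\tfrac1\pi\arccos R(w).$$
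Let $f(w)=\|(1-a^\top w)_+\|_{L^2}$. We assume throughout that
$$\delta>\delta^*:=\inf_{\sigma(w)>0} f(w)^2/\sigma(w)^2,$$
which is the separability condition of Salehi et al. (2020).

For a potential $\psi:\mathbb R^p\to\mathbb R$, convex or not, the GMM is
$$\hat w_\psi\in\arg\min_{w\in\mathcal F}\psi(w),\qquad \mathcal F=\{w:\ a_i^\top w\ge1\text{ for all }i\}.\tag{1}$$
The choice $\psi=\frac12\|\cdot\|^2$ gives the max-margin classifier $\hat w_{\rm MM}$, whose margin is $\gamma(\hat w_{\rm MM})$. We ask:

> Can a data-independent potential beat the Euclidean norm when $w^\star$ has no structure?

To answer this we use the *tempered GMM* $w_{\psi,T}$, a single draw from
$$\mu_{\psi,T}(dw)\ \propto\ e^{-n\psi(w)/T}\,\mathbf 1_{\mathcal F}(w)\,dw .\tag{2}$$
Throughout,
$$\tau=\tfrac12\,T\log(1/T).$$

**Definition 1.** A $C^2$ potential $\psi$ is *regular* if $K^{-1}I\preceq\nabla^2\psi\preceq KI$, $\|\nabla\psi(0)\|\le K$, and
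$$\|\nabla\psi(w+u)-\nabla\psi(w)-\nabla^2\psi(w)u\|\le N(u)^2\quad\text{for all }w,u,$$
where $N$ is a seminorm with $\mathbb E N(g)^2\le Kp$ for $g\sim\mathcal N(0,I_p)$.

**Remark 1.** Well-conditioned quadratic forms are regular. So is $p^{-1}\sum_j\psi_0(\sqrt p\,w_j)$ when $\psi_0''$ lies between positive constants and $\psi_0'''$ is bounded: take $N(u)=Cp^{1/4}\|u\|_4$. Regularity is preserved, with a larger $K$, by well-conditioned linear changes of variables. Hence Section 3 also applies to anisotropic Gaussian features, written in whitened coordinates.

## 3. Main Results

### 3.1 The margin error

Our results are expressed through the *population margin error*
$$M(w)=\mathbb P(a^\top w<1).$$
For $|R|<1$ let $\tilde\rho_R(s)=\mathbb E\tilde\rho(s+\sqrt{1-R^2}\,Z)$, with $Z$ standard normal.

**Lemma 1.** On $\{\sigma>0\}$ we have $\nabla M(w)=-b\,w^\star+d\,w$, where $b$ and $d$ are smooth functions of $\theta(w)$ and
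$$b=\gamma\,\phi(\gamma)\,\tilde\rho_R'(R\gamma)>0 .$$
Consequently, with $\lambda(\theta)=b\alpha/\|w\|^2-d$,
$$\nabla M(w)+\lambda(\theta(w))\,w=-b\,\|w\|\,\nabla R(w).\tag{3}$$

*Proof.* Let $(Z_1,Z_2)$ be standard normal with correlation $R$. Then $M=\mathbb E[\mathbf 1\{Z_1<\gamma\}\tilde\rho(Z_2)]$. The derivative in $R$ of the bivariate normal density equals its mixed second derivative. Integration by parts therefore gives
$$\partial_R^k\,\mathbb E[u(Z_1)\tilde\rho(Z_2)]=\mathbb E\big[u^{(k)}(Z_1)\,\tilde\rho_R^{(k)}(RZ_1)\big],\tag{4}$$
with $u^{(k)}$ understood as a distribution. Hence $\partial_RM=-\phi(\gamma)\tilde\rho_R'(R\gamma)$. This is negative because $\tilde\rho$ is non-decreasing and not constant. Now use $\nabla R=\gamma w^\star-R\gamma^2w$ and $\nabla\gamma=-\gamma^3w$. ∎

### 3.2 Asymptotic performance of the tempered GMM

**Theorem 1 (Temperature acts as an oracle penalty).** Let $\psi$ be regular. There is a deterministic $\bar\theta=(\bar\alpha,\bar\sigma)$, depending on $n,\psi,w^\star$, such that $\bar\sigma\ge c$, $\|\bar\theta\|\le C$ and $\theta(\hat w_\psi)=\bar\theta+o(1)$. Let
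$$\bar M(w)=-b(\bar\theta)\,w^\top w^\star+\tfrac12d(\bar\theta)\|w\|^2,$$
which is the linearization of $M$ at $\bar\theta$ in the variables $(\alpha,\|w\|^2)$, up to a constant. For every fixed $T\in(0,T_0]$, w.h.p.
$$\big\|\theta(w_{\psi,T})-\theta(\hat w_{\psi+\tau\bar M})\big\|\le CT .$$

The sampling rule (2) does not use $w^\star$. Yet it behaves like a GMM whose potential rewards alignment with $w^\star$. The weight $\tau$ of this reward is much larger than the error $O(T)$, which includes the cost of the sampling noise.

**Remark 2.** The following heuristic explains the result and is not used in the proofs. At temperature $T$, a free direction has width of order $\sqrt T$, while a direction blocked by an active constraint has width of order $T$. Each support vector therefore costs a factor $\sqrt T$ in volume. This adds $\tau$ times the fraction of support vectors to the potential. By the classical leave-one-out argument, that fraction estimates $M$.

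### 3.3 Generalization error

By (3), a ridge term can cancel the radial part of $\nabla M$. What remains points in the direction of decreasing error.

**Theorem 2 (Strict improvement).** Let $\psi$ be regular and let $\lambda_0$ satisfy $|\lambda_0-\lambda(\bar\theta)|\le c_0$. Fix $T\in(0,T_0]$ and put $\psi_T=\psi+\frac12\tau\lambda_0\|\cdot\|^2$. Then w.h.p.
$$c\,T\log(1/T)\ \le\ GE(\hat w_\psi)-GE(w_{\psi_T,T})\ \le\ C\,T\log(1/T).$$
For $\psi=\frac12\|\cdot\|^2$, the conclusion holds with $\lambda_0=0$, for every $w^\star$.

### 3.4 A deterministic potential

The randomization can be removed, so the improvement takes place within the family (1).

**Theorem 3.** Fix a regular $\psi$, a number $\lambda_0$, and $T\in(0,T_0]$. Let $\mathcal T$ be the set of all unit vectors $w^\star$ to which Theorem 2 applies with this $\lambda_0$. There is a deterministic, smooth, coercive potential $\tilde\psi$, the same for all $w^\star\in\mathcal T$, such that
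$$\inf_{w^\star\in\mathcal T}\ \mathbb P\Big(\hat w_{\tilde\psi}\text{ is unique and }GE(\hat w_{\tilde\psi})\le GE(\hat w_\psi)-c\,T\log(1/T)\Big)\longrightarrow1 .$$
For $\psi=\frac12\|\cdot\|^2$ and $\lambda_0=0$, the set $\mathcal T$ is the whole sphere.

**Remark 3.** Suppose $w^\star$ is drawn from a prior under which $\theta(\hat w_\psi)$ has a deterministic limit $\theta_\infty$, as in the setting of Salehi et al. (2020). With $\lambda_0=\lambda(\theta_\infty)$, the prior probability of $\mathcal T$ tends to one. So no regular potential is optimal for such a prior, whatever structure it encodes.

## 4. GMM without Structure

### 4.1 Random classifiers of nearly maximal margin

**Theorem 4.** Fix $\varepsilon\in(0,\varepsilon_0]$, and draw $u_\varepsilon$ uniformly from
$$\Big\{u:\ \|u\|=1,\ \ \min_i y_ix_i^\top u\ge(1-\varepsilon)\,\gamma(\hat w_{\rm MM})\Big\}.$$
For every $w^\star$, w.h.p.
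$$c\,\varepsilon\log(1/\varepsilon)\ \le\ GE(\hat w_{\rm MM})-GE(u_\varepsilon)\ \le\ C\,\varepsilon\log(1/\varepsilon).$$

As a function of the required margin, the asymptotic error of a typical classifier therefore has a strict local *maximum*, with a vertical tangent, at the maximal margin.

### 4.2 Convex potentials

Among convex potentials the margin principle is exactly right. With $(Z_1,Z_2)$ as in Lemma 1, define
$$\Theta(R,\gamma)=\mathbb E\big[(\gamma-Z_1)_+^2\,\tilde\rho(Z_2)\big]+\delta R^2,\qquad R\in[-1,1],\ \gamma\ge0 .$$
In this subsection we assume that $\tilde\rho$ is concave on $(0,\infty)$. This covers the logistic and probit links, noiseless labels, and random label flips.

**Theorem 5.** The function $\Theta(\cdot,\gamma)$ has a unique minimizer $R_*(\gamma)$, which is non-decreasing in $\gamma$. Let $\psi:\mathbb R^p\to\mathbb R$ be any deterministic convex function with a unique global minimizer, and let $w^\star$ be uniform on the sphere. Then, uniformly over the solutions of (1),
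$$R(\hat w_\psi)=R_*\big(\gamma(\hat w_\psi)\big)+o(1).$$
In particular, $GE(\hat w_\psi)\ge GE(\hat w_{\rm MM})-o(1)$.

No smoothness or separability of $\psi$ is required here, so all norms are included. Theorems 3 and 5 together answer the question of Section 2.2.

**Corollary 1.** For every such link and every $\delta>\delta^*$, there are a constant $c>0$ and smooth potentials $\tilde\psi$ with the following property. If $w^\star$ is uniform on the sphere, then for every sequence of convex potentials $\psi$ as in Theorem 5, w.h.p.
$$GE(\hat w_{\tilde\psi})\le GE(\hat w_\psi)-c .$$

## 5. Conclusion and Future Directions

For unstructured parameters and the standard links, maximum margin is the best convex inductive bias. It is nevertheless beaten, for every true parameter, by one fixed non-convex potential. The same low-temperature effect improves every regular GMM.

The gain is independent of the dimension, but we do not claim that it is large. The potential in Theorem 3 is an existence result, whereas the rule (2) requires only log-concave sampling.

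We have not identified the best non-convex potential. Theorems 1–3 also exclude the $\ell_1$ and $\ell_\infty$ norms, whose own faces should contribute a second term of order $T\log(1/T)$. Finally, Remark 2 suggests that a version of Theorem 1 holds for non-Gaussian features.

# Appendix

## A. Proof of Theorems 1 and 2

The proof has three steps.

1. We associate an auxiliary optimization with each convex program of barrier type.
2. We show that the mean of (2) solves one such program, up to $O(T)$.
3. We expand the optimality conditions of its auxiliary optimization.

The standard facts (F1)–(F4) and Lemma 7 are stated in Appendix E. Since $|a^\top w|=|x^\top w|$, every $w$ with $\|w\|\le C$ satisfies
$$\mathbb P(|a^\top w|\le\tfrac12)\ge c,\qquad f(w)\ge\mathbb E(1-a^\top w)_+\ge c.\tag{5}$$

### A.1 The auxiliary optimization

Normalize $\min\psi=0$, attained at a point $w_{\min}$ of norm at most $K^2$. Call $L:\mathbb R\to[0,\infty]$ a *loss* if it is convex, non-increasing, lower semicontinuous, infinite on $(-\infty,1)$, and satisfies $L(2)\le1$. Let $\hat w^L$ solve
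$$\min_w\ \psi(w)+\frac1n\sum_iL(a_i^\top w).\tag{PO}$$
The loss $L_0$ that vanishes on $[1,\infty)$ gives $\hat w_\psi$.

Let $h$ be standard Gaussian in $(w^\star)^\perp$, and consider
$$\min_{w,X}\ \psi(w)+\mathbb EL(X)\qquad\text{s.t.}\qquad\|X-a^\top w\|_{L^2}\le h^\top w/\sqrt n.\tag{AO}$$
Here $X$ ranges over square-integrable functions of $a$, and expectations are over $a$ only. W.h.p. $h$ belongs to
$$\mathcal H=\{h:\ |\|h\|-\sqrt p|\le n^{1/4},\ |h^\top w_{\min}|\le n^{1/4}\}.$$

**Lemma 2.** For large $n$ and $h\in\mathcal H$, (AO) has a solution, whose first component $w^L(h)$ is unique and has norm at most $C$. W.h.p. (PO) has a solution of norm at most $C$. There is a deterministic $\theta^L$ with
$$\theta(\hat w^L)=\theta^L+o(1),\qquad\theta(w^L(h))=\theta^L+o(1).$$

*Proof.* Since $\delta>\delta^*$, some $(\alpha_1,\sigma_1)$ has $f<\sqrt\delta\,\sigma_1$. For a large constant $k\ge2$, the pair
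$$w_1=k(\alpha_1w^\star+\sigma_1h/\|h\|),\qquad X_1=\max(a^\top w_1,k)\tag{6}$$
satisfies the constraint with slack at least $1$ and has objective at most $C$. Existence and boundedness follow by coercivity and weak compactness. Uniqueness of $w$ follows from strong convexity.

Let $\mathrm{val}(h,s)$ be the optimal value when $s$ is added to the right side of the constraint. For $s\ge-1$ it is convex and non-increasing in $s$, with values in $[0,C]$. Hence it is $C$-Lipschitz for $s\ge-\frac12$. Mixing with the pair (6), with weight $s/(1+s)$, and using strong convexity gives, for small $s>0$,
$$(w,X)\text{ feasible with allowance }s,\ \text{ objective}\le\mathrm{val}(h,0)+Cs\quad\Longrightarrow\quad\|w-w^L(h)\|\le C'\sqrt s.\tag{7}$$

Consequently, if $h,h'\in\mathcal H$ and $\|h-h'\|\le s\sqrt n$, the two optimal values differ by $O(s)$ and the two solutions by $O(\sqrt s)$. By Gaussian concentration, two sets whose probabilities are bounded below are at distance $O(1)$. Thus $\mathrm{val}(h,0)$ and $\theta(w^L(h))$ concentrate around their coordinatewise medians, which we call $\overline{\mathrm{val}}$ and $\theta^L$.

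Let $z(w)_i=\alpha S_i+\sigma g_i$, as in Lemma 7. The empirical law of $(S_i,g_i)$ converges in Wasserstein-2 distance. So there is $\eta_n=o(1)$ such that, for every $w$, a uniform index $I$ can be coupled with $a$ so that
$$\|z(w)_I-a^\top w\|_{L^2}\le\eta_n\|w\|.\tag{8}$$
Given $t\in\mathbb R^n$, put $X=\mathbb E[t_I\mid a]$. Given $X$, put $t_i=\mathbb E[X\mid I=i]$. By Jensen's inequality, neither operation increases the average loss. In passing between $\|t-z(w)\|/\sqrt n$ and $\|X-a^\top w\|_{L^2}$, each increases the distance by at most $\eta_n\|w\|$.

Fix a small $s>0$ and consider the compact convex set
$$U=\Big\{(w,t):\ \psi(w)+\tfrac1n\textstyle\sum_iL(t_i)\le\overline{\mathrm{val}}+s,\ \ \|t\|\le C\sqrt n\Big\}.$$
The solution of (AO) with allowance $-cs$ yields, w.h.p., a point of $U$ with $\|t-z(w)\|\le h^\top w$. By Lemma 7(ii), the value of (PO) is then at most $\overline{\mathrm{val}}+s$ w.h.p. Since also $\|A\|\le C\sqrt n$ w.h.p., we get $(\hat w^L,A\hat w^L)\in U$.

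By (7), w.h.p. no point of $U$ with $\|\theta(w)-\theta^L\|\ge C\sqrt s$ satisfies $\|t-z(w)\|\le h^\top w$. Lemma 7(i) excludes $(\hat w^L,A\hat w^L)$ from this compact subset. As $s$ is arbitrary, the lemma follows. ∎

**Lemma 3.** For large $n$ and $h\in\mathcal H$, let $(w,X)$ solve (AO) and put $D=X-a^\top w$. Then $\sigma(w)\ge c$ and $\|D\|_{L^2}=h^\top w/\sqrt n\in[c,C]$. There is $\beta\in[c,C]$ such that, with $\chi=\|D\|_{L^2}/\beta$,
$$\nabla\psi(w)=\frac{\mathbb E[Da]}{\chi}+\frac{\beta h}{\sqrt n},\qquad a^\top w\in X+\chi\,\partial L(X)\ \text{ a.s.}\tag{9}$$

*Proof.* Since $X\ge1$, (5) gives $h^\top w/\sqrt n\ge\|D\|_{L^2}\ge f(w)\ge c$. Hence $\sigma(w)\ge c$ and $\|w-w_{\min}\|\ge c$, and so $\|\nabla\psi(w)\|\ge c$.

The Slater point (6) gives a Lagrange multiplier $\beta\le C$. Stationarity in $w$ reads
$$\nabla\psi(w)=\beta\big(\mathbb E[Da]/\|D\|_{L^2}+h/\sqrt n\big).$$
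Because $\mathbb Eaa^\top=I$, the right side has norm at most $C\beta$. Thus $\beta\ge c$ and the constraint is active. Stationarity in $X$ gives the inclusion in (9). ∎

We take $\bar\theta=\theta^{L_0}$, which proves the first assertion of Theorem 1. Put
$$\Gamma(w)=f(w)-h^\top w/\sqrt n .$$
For $L_0$ we have $D=(1-a^\top w)_+$ and $\mathbb E[Da]=-f\nabla f$. So $w_0=w^{L_0}(h)$ satisfies
$$\nabla\psi(w_0)+\beta_0\nabla\Gamma(w_0)=0,\qquad\Gamma(w_0)=0,\qquad\beta_0\in[c,C].\tag{10}$$

### A.2 The mean of the tempered measure

Let $\Lambda=\phi/\Phi$. A $\mathcal N(y,1)$ variable conditioned to be positive has mean $x=y+\Lambda(y)$ and variance $1-x\Lambda(y)$, and its density at zero is $\Lambda(y)$. The map $y\mapsto x$ is an increasing bijection onto $(0,\infty)$. Define the decreasing function $J$ by
$$J(y+\Lambda(y))=\Lambda(y).$$
The variance of a positive log-concave variable is at most a constant times its squared mean. Together with the Gaussian decay of $\Lambda$, this gives
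$$1-Cx^2\le xJ(x)\le1,\qquad J(x)\le C/x^2\ \text{ for }x\ge1.\tag{11}$$
For $v>0$ and $t>1$, put
$$J_v(t)=\frac1{\sqrt v}J\Big(\frac{t-1}{\sqrt v}\Big),\qquad L_v(t)=T\int_t^\infty J_v(s)\,ds,$$
and let $L_v=\infty$ on $(-\infty,1]$. This is a loss when $v\le CT$ and $T$ is small.

Write $\mu=\mu_{\psi,T}$, $m=\mathbb E_\mu w$ and $V=\mathbb E_\mu\|w-m\|^2$.

**Lemma 4.** For fixed small $T$ there is a finite set $\mathcal V\subset[cT,CT]$, independent of $n$, such that w.h.p.:

- (a) $\mathbb E_\mu\|w-\hat w_\psi\|^2\le CT$ and $\mathbb E_\mu\psi-\psi(\hat w_\psi)\le CT$;
- (b) $cT\le V\le CT$;
- (c) $\|m-\hat w^{L_v}\|\le CT$ for some $v\in\mathcal V$.

*Proof.* We work on the event $\mathcal E$ that $\|A\|\le C\sqrt n$ and $\mathcal F$ contains a point of norm at most $C$. It holds w.h.p. by Lemma 2. On $\mathcal E$, the point $2\hat w_\psi$ is interior to $\mathcal F$, so $\mu$ is well defined.

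*Step 1: integration by parts.* Under $\mu$, let $t_i$ and $s_i^2$ be the mean and variance of $a_i^\top w$, and let $q_i$ be its density at the endpoint $1$. The divergence theorem on $\mathcal F$ gives, for every $u\in\mathbb R^p$,
$$\mathbb E_\mu\nabla\psi=\frac Tn\sum_iq_ia_i,\qquad p=\frac nT\,\mathbb E_\mu\big[(w-u)^\top\nabla\psi(w)\big]+\sum_iq_i(a_i^\top u-1).\tag{12}$$

Taking $u=\hat w_\psi$ gives $\mathbb E_\mu[(w-\hat w_\psi)^\top\nabla\psi(w)]\le Tp/n$. Strong convexity and the optimality of $\hat w_\psi$ yield (a). In particular $V\le CT$ and $\|m\|\le C$. Taking $u=0$ gives
$$\textstyle\sum_iq_i\le Cn/T.\tag{13}$$

By log-concavity and (F3), the density of $a_i^\top w$ is at least $q_i/3$ on $[1,t_i]$. Therefore
$$q_i(t_i-1)\le3,\qquad q_i(t_i-1)^3\le9s_i^2.\tag{14}$$
Also $\sum_is_i^2\le\|A\|^2V\le CnV$. Taking $u=m$ in (12) and applying Hölder's inequality, we get
$$p\le\frac{KnV}T+\Big(\sum_iq_i\Big)^{2/3}\Big(9\sum_is_i^2\Big)^{1/3}\le\frac{KnV}T+Cn\Big(\frac V{T^2}\Big)^{1/3}.$$
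This gives the preliminary bound $V\ge cT^2$.

*Step 2: removing one constraint.* Let $\mu'$ be the measure (2) without the first constraint, with mean $m'$ and total variance $V'$. Step 1 applies to $\mu'$ on an event that contains $\mathcal E$ and is independent of $a_1$. On that event $\|m'\|\le C$ and $cT^2\le V'\le CT$.

Let $u,u'$ be independent copies of $(w-m')/\sqrt{V'}$ under $\mu'$. By (F1), each of $\|u\|^2-1$, $u^\top u'$ and $u^\top w^\star$ has second moment tending to zero. For a standard Gaussian vector $g$ and $\xi\in\mathbb R$,
$$\mathbb E_g\big|\mathbb E_ue^{i\xi g^\top u}-e^{-\xi^2/2}\big|^2=\mathbb Ee^{-\xi^2\|u-u'\|^2/2}-2e^{-\xi^2/2}\,\mathbb Ee^{-\xi^2\|u\|^2/2}+e^{-\xi^2}\longrightarrow0,$$
as in Diaconis and Freedman (1984). The vector $a_1$ differs from such a $g$ by a tight multiple of $w^\star$. Hence the law of $a_1^\top u$ under $\mu'$ converges weakly, in probability, to $\mathcal N(0,1)$. This law is log-concave, so (F4) gives convergence of its density.

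Put $y=(a_1^\top m'-1)/\sqrt{V'}$, which is tight. The measure $\mu$ is $\mu'$ conditioned on $\{a_1^\top w\ge1\}$, an event of $\mu'$-probability $\Phi(y)+o(1)$. Thus
$$t_1-1=\sqrt{V'}\,(y+\Lambda(y))+o(1),\qquad q_1=\Lambda(y)/\sqrt{V'}+o(1).\tag{15}$$
By (F1) and Cauchy–Schwarz, conditioning on this event changes the mean of $w$, and that of $\|w-m'\|^2$, by $o(1)$. Therefore
$$V=V'+o(1),\qquad q_1=J_V(t_1)+o(1).\tag{16}$$

*Step 3: proof of (b).* Let $\kappa:\mathbb R_+\to[0,1]$ be continuous, equal to $1$ on $[0,\eta T]$, and zero beyond $2\eta T$. By exchangeability and (13),
$$\mathbb E[\mathbf 1_{\mathcal E}\,\kappa(V)\,Tq_1]\le C\,\mathbb E[\mathbf 1_{\mathcal E}\,\kappa(V)].$$
Since $\Lambda(y)\ge-y$, (15) gives $Tq_1\ge1/(4\eta)-o(1)$ when $V'\le2\eta T$ and $a_1^\top m'\le\frac12$. Given the other samples, the event $a_1^\top m'\le\frac12$ has probability at least $c$, by (5).

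Truncate $Tq_1$ at $1/(4\eta)$ and use $V=V'+o(1)$. The left side above is then at least
$$\frac c{4\eta}\,\mathbb E[\mathbf 1_{\mathcal E}\,\kappa(V)]-o(1).$$
For a small constant $\eta$, this forces $\mathbb E[\mathbf 1_{\mathcal E}\kappa(V)]\to0$, which proves (b).

*Step 4: proof of (c).* By (11),
$$|J_v(t)-(t-1)^{-1}|\le C(t-1)/v,\qquad 0\le J_v(t)\le(t-1)^{-1}.$$
Hence $v\mapsto J_v(t)$ is continuous on $[cT,CT]$, uniformly in $t>1$. Choose a finite grid $\mathcal V$ so fine that some $v\in\mathcal V$ has $\sup_t|J_v(t)-J_V(t)|\le\frac12$. By (16) and exchangeability, all but an $o(1)$ fraction of the indices satisfy $|q_i-J_v(t_i)|\le1$.

Put $w^\circ=\hat w^{L_v}$, $t_i^\circ=a_i^\top w^\circ>1$ and $q_i^\circ=J_v(t_i^\circ)$. Then $\nabla\psi(w^\circ)=\frac Tn\sum_iq_i^\circ a_i$. By regularity and (F2),
$$\|\mathbb E_\mu\nabla\psi-\nabla\psi(m)\|\le\mathbb E_\mu N(w-m)^2\le CT .$$
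Strong convexity and (12) now give
$$K^{-1}\|m-w^\circ\|^2\le CT\|m-w^\circ\|+\frac Tn\sum_i(q_i-q_i^\circ)(t_i-t_i^\circ).$$
By (11) and (14), every summand is at most $q_i(t_i-1)+q_i^\circ(t_i^\circ-1)\le4$. Since $J_v$ is decreasing, a summand with $|q_i-J_v(t_i)|\le1$ is also at most $|t_i-t_i^\circ|$. Finally, $\sum_i|t_i-t_i^\circ|\le Cn\|m-w^\circ\|$. The right side is therefore at most $CT\|m-w^\circ\|+o(1)$, and (c) follows. ∎

By (F1), a draw $w$ from $\mu$ has $\alpha(w)=\alpha(m)+o(1)$ and $\|w\|^2=\|m\|^2+V+o(1)$. For small $T$, (a) gives $\sigma(m)\ge c$. Lemmas 2 and 4 therefore show that w.h.p., for some $v\in\mathcal V$,
$$\theta(w_{\psi,T})=\theta(m)+O(T)=\theta\big(w^{L_v}(h)\big)+O(T).\tag{17}$$

### A.3 Optimality conditions at low temperature

The logarithm appears in the next lemma.

**Lemma 5.** For $v\in[cT,CT]$ and $h\in\mathcal H$, the point $w=w^{L_v}(h)$ and its multiplier $\beta$ satisfy
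$$\nabla\psi(w)+\beta\nabla\Gamma(w)=-\tau\nabla M(w)+O(T),\qquad\Gamma(w)=O(T).$$

*Proof.* Put $y=(a^\top w-1)/\sqrt v$, $x=(X-1)/\sqrt v$ and $k=\chi T/v\in[c,C]$. The inclusion in (9) becomes
$$x-kJ(x)=y .$$
Write its solution as $x=y_++r(y)$. Then $D=(1-a^\top w)_++\sqrt v\,r(y)$. We estimate $r$ using (11).

- For $y\le-1$ we have $x|y|=k\,xJ(x)-x^2$. So $x\le k/|y|$ and $x|y|=k+O(x^2)$.
- For $|y|\le1$ we have $x^2\le x+k$, so $r$ is bounded.
- For $y\ge1$ we have $r=kJ(x)\le C/y^2$.

Together these give
$$r(y)=\frac k{|y|}\mathbf 1\{y\le-1\}+O\Big(\frac1{1+y^2}\Big).\tag{18}$$
Both $r$ and $|y|r$ are bounded, so $\mathbb ED^2=f(w)^2+O(v)$. Hence $\Gamma(w)=f(w)-\|D\|_{L^2}=O(T)$.

For bounded measurable $u$ we have $\mathbb E[a\,u(a^\top w)]=\int u(t)j(t)\,dt$, where
$$j(t)=\frac1\sigma\,\mathbb E\Big[\phi(\zeta_t)\Big(Sw^\star+\zeta_t\frac{w_\perp}\sigma\Big)\Big],\qquad\zeta_t=\frac{t-\alpha S}\sigma .$$
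Since $\sigma\ge c$, the function $j$ is bounded and Lipschitz, and $\int\|j\|\le2$. Differentiating $M(w)=\mathbb E\Phi(\zeta_1)$ shows that $j(1)=-\nabla M(w)$. By (18),
$$\mathbb E[a\sqrt v\,r(y)]=kv\int_{\sqrt v}^\infty j(1-s)\frac{ds}s+O(v)=\chi T\log\Big(\frac1{\sqrt v}\Big)\,j(1)+O(T).$$
Because $v\in[cT,CT]$, we conclude that
$$\mathbb E[Da]=-f\nabla f-\chi\tau\nabla M+O(T).$$
Substitute this into (9) and use $f/\chi=\beta+O(T)$. ∎

We also need the response of (10) to a perturbation. Let $\nu=\nabla\Gamma(w_0)$, and let $\Pi$ be the orthogonal projection onto $\nu^\perp$. We have $\|\nu\|\le C$. By (5) and $\Gamma(w_0)=0$,
$$\nu^\top w_0=-\mathbb E(1-a^\top w_0)_+/f(w_0)\le-c.\tag{19}$$
In particular $\|\nu\|\ge c$.

**Lemma 6.** Suppose that $\|w\|\le C$, $0\le\beta\le C$, $\nabla\psi(w)+\beta\nabla\Gamma(w)=\xi$ and $|\Gamma(w)|\le s\le1$. Then $\|w-w_0\|\le C(\|\xi\|+s)$. Moreover,
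$$w-w_0=B\xi+O(s+\|\xi\|^2)$$
for a symmetric matrix $B$ with $c\Pi\preceq B\preceq C\Pi$.

*Proof.* Put $\Delta=w-w_0$. The function $f$ is convex. On bounded sets its Hessian is bounded, because $\nabla^2(f^2)\preceq2I$ and (5) holds. Subtracting (10) gives
$$H\Delta+(\beta-\beta_0)\nu=\xi,\qquad H=\int_0^1(\nabla^2\psi+\beta\nabla^2f)(w_0+t\Delta)\,dt,\tag{20}$$
with $cI\preceq H\preceq CI$. Hence $|\beta-\beta_0|\le C(\|\Delta\|+\|\xi\|)$.

By convexity, $\nu^\top\Delta\le\Gamma(w)\le\nabla\Gamma(w)^\top\Delta$. It follows that
$$\xi^\top\Delta\ge K^{-1}\|\Delta\|^2+(\beta-\beta_0)\Gamma(w).$$
The last two estimates give $\|\Delta\|\le C(\|\xi\|+s)$.

Taylor's formula now gives $\nu^\top\Delta=O(s+\|\xi\|^2)$, and so $\Delta=\Pi\Delta+O(s+\|\xi\|^2)$. Apply $\Pi$ to (20), and take $B$ to be the pseudo-inverse of $\Pi H\Pi$. ∎

### A.4 Completing the proofs

*Proof of Theorem 1.* Let $v\in\mathcal V$ and $w=w^{L_v}(h)$. Lemmas 5 and 6 give $\|w-w_0\|\le C\tau$. Hence $\theta(w)=\bar\theta+O(\tau)$ w.h.p., and Lemma 1 gives $\nabla M(w)=\nabla\bar M(w)+O(\tau)$. Since $\tau^2=O(T)$, Lemma 5 becomes
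$$\nabla(\psi+\tau\bar M)(w)+\beta\nabla\Gamma(w)=O(T),\qquad\Gamma(w)=O(T).$$
For small $T$, the potential $\psi+\tau\bar M$ is regular with constant $2K$. Lemma 6, applied to this potential, places $w$ within $O(T)$ of its auxiliary solution for the loss $L_0$. Lemma 2 and (17) finish the proof. ∎

*Proof of Theorem 2.* Let $w$ be the auxiliary solution for the regular potential $\psi_T$ and the loss $L_v$. Let $w_0$ still refer to $\psi$. By Lemma 5, the hypotheses of Lemma 6 hold for $\psi$ with $s=O(T)$ and
$$\xi=-\tau(\nabla M(w)+\lambda_0w)+O(T).$$
Thus $\|w-w_0\|\le C\tau$. Using (3), with $b$ evaluated at $w_0$, we obtain
$$w-w_0=\tau b\|w_0\|\,B\nabla R(w_0)-\tau\big(\lambda_0-\lambda(\theta(w_0))\big)Bw_0+O(T).\tag{21}$$

Write $\nabla R(w_0)=\Pi\nabla R(w_0)+t\nu$. Since $\nabla R(w_0)\perp w_0$, (19) gives $|t|\le C\|\Pi\nabla R(w_0)\|$. Also $\|\nabla R(w_0)\|=\sigma(w_0)/\|w_0\|^2\ge c$. Hence $\|\Pi\nabla R(w_0)\|\ge c$, and so $\nabla R(w_0)^\top B\nabla R(w_0)\ge c$.

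By Lemma 1 and compactness, $b\ge c$. Taylor's formula and (21) therefore give, w.h.p.,
$$c\tau-Cc_0\tau-CT\le R(w)-R(w_0)\le C\tau .$$
Choose $c_0$ small and then $T_0$ small, so that the lower bound is at least $c\tau/2$. Lemma 2 and (17) transfer the estimate to $R(w_{\psi_T,T})-R(\hat w_\psi)$. Both values of $R$ are bounded away from $\pm1$, so the estimate for $GE$ follows.

If $\psi=\frac12\|\cdot\|^2$, then (10) shows that $w_0$ is parallel to $\nu$. Thus $Bw_0=0$, the second term of (21) vanishes, and we may take $\lambda_0=0$. ∎

## B. Proof of Theorem 3

We turn rejection sampling into a minimization, in the spirit of Maddison et al. (2014), and then fix its randomness for all parameters at once.

Let $\pi$ be the probability measure proportional to $e^{-n\psi_T/T}$ on a centered ball of large constant radius. By Lemma 4(a), this ball has $\mu_{\psi_T,T}$-measure at least $\frac12$ w.h.p. For $w^\star\in\mathcal T$, let
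$$\mathcal B=\Big\{w:\ GE(w)>\tfrac1\pi\arccos(\bar\alpha/\|\bar\theta\|)-c\tau\Big\},$$
with $c$ small. Call a data set *good* if $\pi(\mathcal F)>0$ and $\pi(\mathcal F\cap\mathcal B)\le\eta_n\pi(\mathcal F)$.

Theorem 2 holds along every sequence of parameters in $\mathcal T$, and hence uniformly over $\mathcal T$. By Markov's inequality, we can choose $\eta_n\to0$ with $\eta_n\ge1/n$ such that, for every $w^\star\in\mathcal T$, the data are good with probability at least $1-\eta_n$.

Draw $w_1,w_2,\dots$ independently from $\pi$. For fixed $w^\star$, define the following probabilities over the data alone:
$$Y_k'=\mathbb P(\text{the data are good and }w_k\text{ is the first point of the list in }\mathcal F),\qquad Y_k=Y_k'\,\mathbf 1\{w_k\in\mathcal B\}.$$
Then $\sum_kY_k'\le1$. By (5), $Y_k'\le1/Q$ with $Q=e^{cn}$. The definition of a good data set gives
$$\mathbb E[Y_k\mid w_1,\dots,w_{k-1}]\le\eta_n\,\mathbb E[Y_k'\mid w_1,\dots,w_{k-1}].$$
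For $s,t\in[0,1]$ we have $e^{s-t}\le1+2s-t/2$. Hence $\exp\big(Q\sum_{j\le k}(Y_j-4\eta_nY_j')\big)$ is a supermartingale, and
$$\mathbb P\Big(\sum_kY_k>5\eta_n\Big)\le\exp(-e^{cn}/n).$$

Take an $n^{-2}$-net of $\mathcal T$, contained in $\mathcal T$, with at most $(3n^2)^p$ points. The last bound survives a union bound over this net. Also, for a good data set, the list almost surely meets $\mathcal F$. So there is a deterministic finite list with the following property: uniformly over the net, w.h.p. its first point in $\mathcal F$ exists and lies outside $\mathcal B$.

Surround the listed points by disjoint balls. Make them so small that, with probability at least $1-1/n$ for each parameter in the net, no constraint hyperplane meets any ball. Choose a smooth coercive $\tilde\psi$ that is nonnegative outside the balls and, within the $k$th ball, has the unique minimum $-1/k$ at $w_k$. W.h.p. the unique solution of (1) is the first listed point in $\mathcal F$. This proves the theorem on the net.

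Finally, up to a constant and a null set, $\rho$ is a mixture of threshold functions. Hence $\mathbb E|\rho(x^\top u)-\rho(x^\top u')|\le C\|u-u'\|$ for unit vectors $u,u'$. Moving $w^\star$ by $n^{-2}$ therefore changes the law of the data by $O(1/n)$ in total variation. It changes each value of $GE$ by at most $n^{-2}$. The conclusion extends to all of $\mathcal T$. ∎

## C. Proof of Theorem 4

Take $\psi=\frac12\|\cdot\|^2$. Write $\hat w=\hat w_{\rm MM}$ and $\mu_T=\mu_{\psi,T}$, let $m_T$ be the mean of $\mu_T$, and put $r_0=\|\hat w\|/(1-\varepsilon)$.

For $w\in\mathcal F$ we have $\|w\|^2-\|\hat w\|^2\ge\|w-\hat w\|^2$. Lemma 4 therefore gives, w.h.p.,
$$cT\le\mathbb E_{\mu_T}\|w\|^2-\|\hat w\|^2\le CT .$$
By (F1), $\|w\|$ concentrates under $\mu_T$. By continuity in $T$, w.h.p. there is a data-dependent $T\in[c\varepsilon,C\varepsilon]$ with
$$\mu_T(\|w\|\le r_0)=\tfrac12 .$$

Theorem 2 and (17) give $c\tau\le R(m_T)-R(\hat w)\le C\tau$ w.h.p. for each fixed $T$. Moreover, (F1) gives
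$$\|\partial_Tm_T\|=nT^{-2}\|\mathrm{Cov}_{\mu_T}(w,\psi)\|\le C/T .$$
A finite grid thus makes the estimate simultaneous over $[c\varepsilon,C\varepsilon]$. In particular it holds at the chosen $T$.

Let $\mathcal B$ be the set of unit vectors $u$ with $|R(u)-R(m_T)|>CT$. By (F1) and $V\le CT$,
$$\mu_T(w/\|w\|\in\mathcal B)\le e^{-c_\varepsilon n}$$
for some $c_\varepsilon>0$. It remains to show that $u_\varepsilon\notin\mathcal B$ w.h.p.

The sets $\Omega_r=\{u:\|u\|=1,\ ru\in\mathcal F\}$ increase with $r$, and $u_\varepsilon$ is uniform on $\Omega_{r_0}$. In polar coordinates, $\mu_T$ has density proportional to $r^{p-1}e^{-nr^2/2T}\mathbf 1\{u\in\Omega_r\}$. With $\eta=n^{-1/3}$, the radial weight varies by a factor $e^{o(n)}$ on $[r_0-\eta,r_0+\eta]$. Therefore
$$\frac{|\Omega_{r_0}\cap\mathcal B|}{|\Omega_{r_0}|}\le e^{o(n)}\,\frac{\mu_T\big(w/\|w\|\in\mathcal B,\ r_0\le\|w\|\le r_0+\eta\big)}{\mu_T\big(r_0-\eta\le\|w\|\le r_0\big)}.$$
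The denominator tends to $\frac12$ by (F1), so the ratio tends to zero. ∎

## D. Proof of Theorem 5

Write $\Theta=F^2+\delta R^2$ with $F\ge0$, so that $F(R(w),\gamma(w))=f(w)/\|w\|$. The function $F$ is continuous, is $1$-Lipschitz in $\gamma$, and satisfies $F\ge\gamma-1$.

*Step 1: the scalar problem.* By (4) and the oddness of $\tilde\rho_R''$,
$$\partial_RF^2=-2\,\mathbb E[(\gamma-Z_1)_+\tilde\rho_R'(RZ_1)],\qquad\partial_R^2F^2=-2\,\mathbb E[\mathbf 1\{Z_1>\gamma\}\tilde\rho_R''(RZ_1)].$$
The first expression is negative, so every minimizer of $\Theta(\cdot,\gamma)$ is nonnegative.

The measure $\tilde\rho'$ is symmetric and unimodal, and so is its Gaussian smoothing. The second expression is therefore nonnegative for $R\ge0$. Hence $\Theta(\cdot,\gamma)$ is strictly convex on $[0,1]$ and has a unique minimizer. Since $\partial_R\Theta$ decreases in $\gamma$, this minimizer is non-decreasing.

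*Step 2: a critical sublevel set.* Put $\hat h=h/\|h\|$. Then $(w^\star,\hat h)$ is a uniformly random orthonormal pair. Define
$$G(w)=\max\big\{-1,\ \sqrt\delta\,\hat h^\top w/\|w\|-F(R(w),\gamma(w))\big\},\qquad G(0)=-1 .$$
This function is continuous, and it equals $-1$ when $\gamma(w)\ge\gamma_1:=\sqrt\delta+2$.

The sublevel sets $\mathcal K_t=\{\psi\le t\}$ are compact and convex, and they vary continuously for $t\ge\min\psi$. So $\mathbb E\max_{\mathcal K_t}G$ is continuous in $t$. It is at most $o(1)$ at $t=\min\psi$, where $\mathcal K_t$ is a single point. As $t\to\infty$ it tends to a positive constant, because $\delta>\delta^*$.

Given a small $\eta>0$, choose $\mathcal K=\mathcal K_t$ with $\mathbb E\max_{\mathcal K}G=\eta$. As a function of $(w^\star,\hat h)$, this maximum has a dimension-free modulus of continuity. By concentration on the orthogonal group, w.h.p.
$$\eta/2\le\max_{\mathcal K}G\le2\eta.\tag{22}$$

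Apply Lemma 7, conditionally on $w^\star$, to products of compact sets with $[1,r]^n$, and let $r\to\infty$. It then compares the condition $w\in\mathcal F$ with the condition
$$\|(\mathbf 1-z(w))_+\|\le h^\top w.\tag{23}$$
By (8), w.h.p. and uniformly in $w$, (23) holds if $G(w)\ge\eta/2$ and fails if $G(w)\le-\eta$. Hence, by (22), w.h.p. $\mathcal K$ meets $\mathcal F$ and contains every solution of (1).

*Step 3: rotational symmetry.* Divide $[0,\gamma_1]$ into finitely many intervals $I$ of length at most $\eta$. For each $I$, consider the planar set
$$P_I=\big\{(w^\top w^\star,\ w^\top\hat h)/\|w\|:\ w\in\mathcal K,\ \gamma(w)\in I\big\},$$
and discard it if it is empty.

We argue as in Milman's proof of Dvoretzky's theorem. In each fixed direction, the support function of $P_I$ is the same $1$-Lipschitz function of a uniform unit vector. By concentration and a net of the circle, it is uniformly within $o(1)$ of a deterministic number $W_I\in[0,1]$. Thus $P_I$ lies in the disc of radius $W_I+o(1)$, and it comes within $o(1)$ of every point of the circle of radius $W_I$.

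The second property and (22) give, for $\gamma\in I$ and $|R'|\le W_I$,
$$\sqrt{\delta(W_I^2-R'^2)}\le F(R',\gamma)+4\eta .$$
Hence $\delta W_I^2\le\Theta(R',\gamma)+C\eta$. This inequality also holds trivially when $|R'|>W_I$.

By the first property, every $w\in\mathcal K$ with $G(w)\ge-\eta$ therefore satisfies $\gamma(w)<\gamma_1$ and
$$\Theta(R(w),\gamma(w))\le\delta W_I^2+C\eta\le\min_{R'}\Theta(R',\gamma(w))+2C\eta .$$

Apply Lemma 7(i) to the compact set of $w\in\mathcal K$ for which $\gamma(w)\ge\gamma_1$ or $\Theta$ exceeds its minimum over $R'$ by at least $3C\eta$. W.h.p. this set misses $\mathcal F$. Since $\eta$ is arbitrary, Step 1 and compactness give $R(\hat w_\psi)=R_*(\gamma(\hat w_\psi))+o(1)$.

The same conclusion applies to $\hat w_{\rm MM}$, and $\gamma(\hat w_\psi)\le\gamma(\hat w_{\rm MM})$ by definition. The monotonicity of $R_*$ gives the last assertion. ∎

## E. Mathematical Tools

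### E.1 Log-concave measures

Let $\mu$ have a density proportional to $e^{-\|w\|^2/2s}$ times a log-concave function, and let $m$ be its mean. The measure (2) has this form with $s=KT/n$.

**(F1)** The marginals of $\mu$ are log-concave, and $\mathrm{Var}_\mu u\le s\,\mathbb E_\mu\|\nabla u\|^2$. If $u$ is $1$-Lipschitz, then $\mu(|u-\mathbb E_\mu u|>t)\le2e^{-t^2/2s}$ (Brascamp and Lieb, 1976; Ledoux, 2001).

**(F2)** If $u$ is convex and $g$ is standard Gaussian, then $\mathbb E_\mu u(w-m)\le\mathbb Eu(\sqrt s\,g)$ (Hargé, 2004).

We also use two facts about log-concave densities on the line.

**(F3)** The value of such a density at its mean is at least $1/e$ times its supremum (Fradelizi, 1997).

**(F4)** If log-concave densities $\pi_k$ converge weakly to $\phi$, then $\sup_te^{|t|}|\pi_k(t)-\phi(t)|\to0$ (Cule and Samworth, 2010, Proposition 2).

### E.2 The convex Gaussian min-max theorem

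We use the theorem of Thrampoulidis et al. (2015) in the form that allows additional variables (Miolane and Montanari, 2021). Let $H$, $g$ and $h$ have independent standard normal entries, and let $\Psi$ be continuous. With the minimum and maximum taken over compact sets, put
$$\mathsf P=\min_{(u,u')}\max_{\ell}\ \big[\ell^\top Hu+\Psi(u,u',\ell)\big],\qquad\mathsf A=\min_{(u,u')}\max_\ell\ \big[\|u\|\,g^\top\ell+\|\ell\|\,h^\top u+\Psi(u,u',\ell)\big].$$
Then $\mathbb P(\mathsf P\le s)\le2\,\mathbb P(\mathsf A\le s)$ for every $s$. If the sets are convex and $\Psi$ is convex-concave, then also $\mathbb P(\mathsf P\ge s)\le2\,\mathbb P(\mathsf A\ge s)$.

**Lemma 7.** Let $S_i=a_i^\top w^\star$. Let $g\sim\mathcal N(0,I_n)$ and let $h$ be standard Gaussian in $(w^\star)^\perp$, independent of each other and of the data. Put $z(w)_i=\alpha(w)S_i+\sigma(w)g_i$, and let $U\subset\mathbb R^p\times\mathbb R^n$ be a deterministic compact set.

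(i) We have
$$\mathbb P\big(\exists(w,t)\in U:\ t=Aw\big)\le2\,\mathbb P\big(\exists(w,t)\in U:\ \|t-z(w)\|\le h^\top w\big).$$

(ii) If $U$ is convex, the same inequality holds for the complements of the two events.

*Proof.* Condition on $(S_i)$ and apply the theorem to
$$\mathsf P=\min_U\max_{\|\ell\|\le1}\ell^\top(t-Aw)=\min_U\|t-Aw\|,$$
with $u=w_\perp$ and $u'=(\alpha,t)$. After changing the signs of $g$ and $h$, the auxiliary value is
$$\mathsf A=\min_U\big(\|t-z(w)\|-h^\top w\big)_+ .$$
Take $s=0$ for (i), and let $s\downarrow0$ for (ii). ∎
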